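# A phase transition in learning stability guarantees for constrained switching linear systems under unknown bounded noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy observations are needed to certify the stability of a constrained switching linear system, in the sampling model of Banse, Wang and Jungers. Initial states are uniform on the unit sphere, and the noise has an unknown law supported in a ball of known radius $W$. We fix the dimension $n\ge2$ and the observation length $l$, and let the number $M$ of paths, or words, of length $l$ grow.

Consider the systems whose modes have Euclidean norm at most $r^{1/l}<1$. If $r+W<1$, the worst-case number of observations needed to certify them is $\Theta(M)$. If $r+W>1$, we prove that it is $\exp(\Theta(M^{1/(n-1)}))$. The lower bound applies to every method, whether or not the nodes are observed. Thus the noise floor of existing guarantees can be overcome, but not with polynomially many observations. The complexity becomes polynomial again if initial states can also be drawn from the sphere of radius $1/2$.

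## 1 Introduction

Many control systems alternate between several linear dynamics according to a discrete logic, such as a network protocol. *Constrained switching linear systems* (*CSLS* for short) describe this logic by a labeled graph. Their stability is decided by the *constrained joint spectral radius* (*CJSR* for short), which can be approximated by Lyapunov methods when the model is known [1, 2].

When the model is unknown, one looks for an upper bound that is computed from data and holds with high probability. Such bounds were obtained for arbitrary switching and exact data in [3, 4, 5]. Banse, Wang and Jungers [6] extended them to CSLS and to bounded noise of unknown law. Recently, Vuille, Berger and Jungers [7] sharpened the treatment of noise for arbitrary switching, and gave a second bound based on system identification.

The guarantees of [6, 7] have a noise floor. Suppose that all modes equal $rI$, that $l=1$, and that the noise is uniform on the ball of radius $W$. As the data set grows, the value of the sampled Lyapunov program tends to $r+W$. The bound of [6] adds at least another $W$. The direct bound of [7] can dispense with this addition, but it still certifies nothing when $r+W>1$. Yet the noise is independent of the state and of the mode, so one might hope to average it out. We determine the cost of doing so.

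The data form a mixture of linear regressions. With Gaussian covariates and Gaussian noise, the law of such a mixture can be learned with polynomially many samples [8]. Lower bounds for mixtures are commonly proved by matching moments [9], and spherical designs were used for this purpose in [10]. For regressions with arbitrary random coefficients, limited variation of the regressors is known to obstruct identification [11, 12]. Our lower bound combines these ideas. We are not aware of an earlier superpolynomial sample lower bound for the problems of [6], or of the matching upper bound.

**Contributions** Let $n\ge2$ and $l$ be fixed, and let $M$ be the number of paths or words of length $l$ from which the observations are drawn. Our main result is Theorem 3. The worst-case number of observations needed to certify systems whose modes satisfy $\|A_i\|^l\le r<1$ is
$$
\Theta(M)\quad\text{if } r+W<1,\qquad\qquad \exp\big(\Theta(M^{1/(n-1)})\big)\quad\text{if } r+W>1 .
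$$
The linear regime is close to what is known from [6, 7]. The new part is the second regime, in both directions.

For one-step observations with visible nodes, we then show that the same obstruction appears for every CSLS once its edges are replicated. The best worst-case guarantee is, up to an arbitrarily small error, the CJSR under perturbations of norm $W$. It stays there from $O(M)$ observations up to $\exp(o(M^{1/(n-1)}))$ observations (Theorems 2 and 4).

Finally, we give two consequences for the design of experiments. On a planar system with $2l$ edges, observations of length $l$ can be needed in numbers doubly exponential in $l$. In the other direction, initial states of two different norms restore a polynomial dependence on $M$.

**Outline** Section 2 recalls the model and the tools. Section 3 proves the lower bounds, and Section 4 the upper bounds. Section 5 treats the design of experiments.

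**Notations** Throughout, $n\ge2$ and $[k]=\{1,\dots,k\}$. The Euclidean norm and its operator norm are written $\|\cdot\|$. The unit sphere and unit ball of $\mathbb R^n$ are $\mathbb S$ and $\mathbb B$, and $\mu$ is the uniform probability on $\mathbb S$. We write $Z$ for the first coordinate of a point with law $\mu$, and $\operatorname{cap}(t)=\mathbb P(Z>t)$. One has $\operatorname{cap}(1-s)\ge c_ns^{(n-1)/2}$ for $s\in(0,1]$. For $\eta\in(0,1]$, an *$\eta$-net* is a set $\mathcal N=-\mathcal N\subset\mathbb S$ of at most $2(3/\eta)^n$ points such that every point of $\mathbb S$ is within distance $\eta$ of $\mathcal N$. Such sets exist. Total variation distance is $d_{\rm TV}$, and Euler's number is $\mathrm e$.

## 2 Preliminaries

A CSLS $S$ consists of a finite directed multigraph $G$ with labeled edges, in which every node has an outgoing edge, and of a *mode* $A_i\in\mathbb R^{n\times n}$ for each label $i$. Different labels may carry the same matrix (see Remark 1). We write $A_e$ for the matrix on the edge $e$.

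It is convenient to define the CJSR for general sets of matrices.

**Definition 1 (CJSR and inflated CJSR).** Let $\mathcal X=(\mathcal X_{uv})$ be a family of bounded, possibly empty, sets of matrices indexed by pairs of nodes. Set
$$
\rho(\mathcal X)=\lim_{k\to\infty}\ \sup\big\{\|X_k\cdots X_1\|^{1/k} : X_i\in\mathcal X_{u_{i-1}u_i}\text{ for some nodes }u_0,\dots,u_k\big\},
$$
with $\sup\emptyset=0$. If one of the sets is unbounded, set $\rho(\mathcal X)=\infty$. For $\delta\ge0$, let $\rho_\delta(S)$ be the value obtained from
$$
\mathcal X_{uv}=\{A_e+\Delta : e\text{ goes from }u\text{ to }v,\ \|\Delta\|\le\delta\}.
$$
The CJSR of $S$ is $\rho(S)=\rho_0(S)$.

The system is stable if and only if $\rho(S)<1$ [1]. Placing each $X\in\mathcal X_{uv}$ in block $(v,u)$ of a larger matrix turns $\rho(\mathcal X)$ into an ordinary joint spectral radius. Hence $\rho_\delta(S)$ is continuous in $\delta$; see [13] and the references there.

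**Lemma 1.** *Let $\mathcal X,\mathcal Y$ be bounded families. Suppose that $Xx\in\operatorname{conv}\{Yx:Y\in\mathcal Y_{uv}\}$ for all $u,v$, all $X\in\mathcal X_{uv}$ and all $x\in\mathbb S$. Then $\rho(\mathcal X)\le\rho(\mathcal Y)$.*

*Proof.* By homogeneity and induction on $k$, the vector $X_k\cdots X_1x$ is a convex combination of vectors $Y_k\cdots Y_1x$ along the same sequence of nodes. ∎

We treat the two observation models of [6] together.

**Definition 2 (Observed system).** Fix a length $l\ge1$. The *observed system* $H$ of $S$ is defined as follows.

- For *hybrid observations*, $H$ has the nodes of $G$ and one edge for each path of length $l$ in $G$, with the same endpoints.
- For *continuous observations*, $H$ has one node and one loop for each word of length $l$ read in $G$.

Each edge of $H$ carries the corresponding product of $l$ modes. The *size* of $S$ is the number of edges of $H$.

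Cutting paths into pieces of length $l$ gives
$$
\rho(S)^l\le\rho(H), \tag{1}
$$
with equality for hybrid observations.

Points $\theta_1,\dots,\theta_k\in\mathbb S$ form a *$K$-design* if $\frac1k\sum_jf(\theta_j)=\int f\,d\mu$ for every polynomial $f$ of degree at most $K$. We use the following two published results.

**Fact 1 (Bondarenko, Radchenko and Viazovska [14, Theorem 1]).** *There is $b_n>0$ such that, for every $k\ge1$, some $k$ points of $\mathbb S$ form a $\lfloor b_nk^{1/(n-1)}\rfloor$-design.*

**Fact 2 (Jackson's theorem [15, Section 4.6]).** *Let $F\in C^p[-1,1]$ and $1\le p\le K$. Some polynomial $f$ of degree at most $K$ satisfies*
$$
\|F-f\|_\infty\le\frac{(\pi/2)^p\,\|F^{(p)}\|_\infty}{(K+1)K\cdots(K-p+2)} .
$$

The denominator is the product of the $p$ largest factors of $(K+1)!$. It is therefore at least $((K+1)!)^{p/(K+1)}\ge(K/\mathrm e)^p$.

## 3 Lower bounds on the number of observations

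In this section we construct pairs of systems that have different CJSRs and produce almost the same data.

### 3.1 Problem formulation

Fix $W>0$ and $\beta\in(0,1/2)$. As in [6], a noise law is *admissible* if it is absolutely continuous and supported in $W\mathbb B$. An observation is produced from three independent draws:

- an initial state $x$ with law $\mu$;
- an edge $e$, uniform among the edges of $H$;
- a noise $w$ with an unknown admissible law.

One sees $x$, the vector $y=A_ex+w$, and the endpoints of $e$ in $H$.

A *method* maps $N$ independent observations to a number $\overline\rho\in[0,\infty]$. It may use $n,l,W,\beta$, the node set of $G$ and the size of $S$. It is *sound* if
$$
\mathbb P\big(\rho(S)\le\overline\rho\big)\ge1-\beta
$$
for every CSLS and every admissible law. This is the guarantee sought in Problems 1 and 2 of [6].

For $r\in(0,1)$, call $S$ *$r$-contractive* if all its modes satisfy $\|A_i\|^l\le r$. The Euclidean norm is a Lyapunov function for such a system, so the only difficulty is statistical.

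**Problem 1.** Find the least number $N^*(M)$ of observations for which some sound method returns $\overline\rho<1$ with probability at least $1-\beta$, for every $r$-contractive system of size at most $M$ and every admissible law.

### 3.2 Results

We use the standard two-point argument. Let $S_0,S_1$ have the same labeled graph, each with its own admissible law. Suppose that the laws of one observation are at total variation distance at most $\tau$. Those of $N$ observations are then at distance at most $N\tau$. Soundness at $S_1$ gives
$$
\mathbb P_{S_0}\big(\overline\rho<\rho(S_1)\big)\le\beta+N\tau . \tag{2}
$$

The construction rests on a simple observation. If $\theta$ has law $\mu$, the law of $\delta\xi\theta^Tx$ is the same for all $x\in\mathbb S$. The random perturbation $\delta\xi\theta^T$ of a matrix therefore looks exactly like additive noise. We replace $\mu$ by a design, and use smooth noise to hide the difference.

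The smoothing is the classical one by repeated averaging (compare [16, Section 1.3]). Let $\nu_{p,s}$ be the law of a sum of $p\ge1$ independent uniform points of $(s/p)\mathbb B$. It has a density and is supported in $s\mathbb B$. For a continuous function $g$ with $|g|\le1$, the function $\tilde g(y)=\int g(y+w)\,d\nu_{p,s}(w)$ is $C^p$, and
$$
|\partial_\xi^p\tilde g|\le(np/s)^p\qquad\text{for all }\xi\in\mathbb S. \tag{3}
$$
Indeed, by the divergence theorem, the derivative along $\xi$ of the uniform density on $h\mathbb B$ is a signed measure of mass at most $n/h$. One applies one derivative to each of the $p$ factors of the convolution.

**Proposition 1.** *Let $0<\delta<W$ and let $K\ge0$ be an integer. There are admissible laws $\nu$ and $(\nu_\xi)_{\xi\in\mathbb S}$ with the following property. Let $\theta_1,\dots,\theta_k$ be any $K$-design, let $j$ be uniform on $[k]$, and let $w\sim\nu$ be independent of $j$. Then, for all $x,\xi\in\mathbb S$,*
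$$
d_{\rm TV}\big(\operatorname{law}(\delta\xi\theta_j^Tx+w),\ \nu_\xi\big)\le3\,(\delta/W)^{K/(12n)} .
$$

*Proof.* Set $\kappa=W/\delta-1$ and $p=\lfloor K\min\{1,\kappa/(12n)\}\rfloor$.

(i) Let $\nu=\nu_{\max\{p,1\},\,W-\delta}$. Let $\nu_\xi$ be the law of $\delta Z\xi+w$, with $w\sim\nu$ independent of $Z$. These laws are admissible. If $p=0$, then $K\kappa<12n$, so the claimed bound exceeds $3/\mathrm e>1$. From now on $p\ge1$.

(ii) Let $g$ be continuous with $|g|\le1$, and set $F(t)=\tilde g(\delta t\xi)$. The integrals of $g$ under the two laws differ by
$$
\frac1k\sum_{j}F(\theta_j^Tx)-\mathbb EF(Z).
$$
Since $\|x\|=1$, this expression vanishes when $F$ is replaced by a polynomial of degree at most $K$. Its absolute value is thus at most twice the error in Fact 2. By (3), $\|F^{(p)}\|_\infty\le(np/\kappa)^p$. Total variation distance is half the supremum over $g$, so
$$
d_{\rm TV}\le\Big(\frac{\pi\mathrm e\,np}{2\kappa K}\Big)^p\le\Big(\frac{12np}{\mathrm e\,\kappa K}\Big)^p,
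$$
where we used $\pi\mathrm e^2<24$.

(iii) If $\kappa\le12n$, the last expression is at most
$$
\mathrm e^{-p}\le\mathrm e^{1-K\kappa/(12n)}\le3(1+\kappa)^{-K/(12n)} .
$$
If $\kappa=12nt$ with $t>1$, then $p=K$ and the expression equals $(\mathrm et)^{-K}$. This is at most $(1+\kappa)^{-K/(12n)}$, because $1+12nt\le(1+12n)t\le(\mathrm et)^{12n}$. Since $1+\kappa=W/\delta$, the claim follows. ∎

**Theorem 1.** *Let $M\ge l$ and $k=\lfloor M/l\rfloor$. For both types of observations, $N^*(M)\ge(1-2\beta)k$. If moreover $r+W>1$, then*
$$
N^*(M)\ge\frac{1-2\beta}{3}\Big(\frac W{1-r}\Big)^{K/(12n)},\qquad K=\lfloor b_nk^{1/(n-1)}\rfloor .
$$

*Proof.* (i) Take a directed cycle with $l$ nodes, and replace one of its edges by $k$ parallel edges labeled $1,\dots,k$. These carry matrices $r^{1/l-1}X_j$, with $X_j$ to be chosen. All other edges share one further label, with matrix $r^{1/l}I$.

Every path of length $l$ contains exactly one of the parallel edges. There are $lk\le M$ such paths, and their words are distinct. In both models the observed matrix is therefore $X_j$, with $j$ uniform on $[k]$ and independent of the endpoints. Let $S_0$ be given by $X_j=rI$ for all $j$. It is $r$-contractive.

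(ii) Let $S_1$ be obtained from $S_0$ by changing $X_1$ to $I$, and use the same noise law for both. Then $\rho(S_1)\ge1$ and (2) holds with $\tau=1/k$. A method that certifies $S_0$ has $1-\beta\le\beta+N\tau$, which is the first claim.

(iii) Now suppose that $\delta=1-r$ is smaller than $W$. Take a $K$-design $\theta_1,\dots,\theta_k$ from Fact 1, and define $S_1$ instead by
$$
X_j=rI+(1-r)\,\theta_1\theta_j^T .
$$
Since $X_1\theta_1=\theta_1$, we have $\rho(S_1)\ge1$. Give $S_1$ the law $\nu$ and $S_0$ the law $\nu_{\theta_1}$ of Proposition 1. Given $x$ and the endpoints, the two laws of $y-rx$ are those compared in that proposition. Hence (2) holds with $\tau=3(\delta/W)^{K/(12n)}$, and we conclude as in (ii). ∎

**Remark 1.** The two systems have the same labeled graph, so knowing this graph does not help. Proposition 1 is uniform in $x$. By coupling the observations one at a time, the theorem therefore extends to initial states chosen adaptively on $\mathbb S$.

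Repeated modes are not essential either. The noise has a density, so the law of an observation depends continuously on the matrices in total variation. An arbitrarily small perturbation makes the modes distinct, while keeping $S_0$ $r$-contractive and leaving the unstable cycle of $S_1$ unchanged.

The obstruction is not specific to multiples of the identity. For any CSLS $S$, let $S[k]$ be obtained by replacing each edge by $k$ parallel copies, with new labels and the same matrix. This changes none of the numbers $\rho_\delta$.

**Theorem 2.** *Consider hybrid observations of length $1$, and let $0<\delta<W$. There are $c>0$ and $k_0$, depending only on $n$ and $\delta/W$, with the following property. For every CSLS $S$ and every $k\ge k_0$, there is an admissible law under which every sound method satisfies*
$$
\mathbb P_{S[k]}\big(\overline\rho<\rho_\delta(S)\big)\le\beta+3N\exp\big(-ck^{1/(n-1)}\big).
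$$

*Proof.* (i) Choose $\eta\in(0,1)$ such that $\delta'=\delta/(1-\eta)^2$ is smaller than $W$. Let $\xi_1,\dots,\xi_L$ be an $\eta$-net. Its convex hull contains $(1-\eta)\mathbb B$.

Split $[k]$ into $L$ blocks, each of size at least $\lfloor k/L\rfloor$. By Fact 1, we can choose points $\theta_j$ that form a $K$-design within each block, where $K=\lfloor b_n\lfloor k/L\rfloor^{1/(n-1)}\rfloor$. Define $S_1$ on the graph of $S[k]$ as follows: if $j$ lies in block $i$, copy $j$ of the edge $e$ carries $A_e+\delta'\xi_i\theta_j^T$.

(ii) Apply Proposition 1 with $\delta'$. Give $S_1$ the law $\nu$. Give $S[k]$ the mixture of the laws $\nu_{\xi_i}$, with weights proportional to the block sizes. By convexity of total variation, (2) holds with $\tau=3(\delta'/W)^{K/(12n)}$. For large $k$ this is at most $3\exp(-ck^{1/(n-1)})$.

(iii) It remains to show that $\rho(S_1)\ge\rho_\delta(S)$. For $x\in\mathbb S$, the maximum of $1+\theta_j^Tx$ over a block is at least $(\mathbb E(1+Z)^K)^{1/K}$, which tends to $2$ as $K\to\infty$. The same holds for $-x$. For large $k$, each block therefore contains a point with $\theta_j^Tx\ge1-\eta$ and a point with $\theta_j^Tx\le-(1-\eta)$.

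The convex hull of the vectors $\delta'\xi_i\theta_j^Tx$ then contains every $\delta'(1-\eta)\xi_i$, and hence contains $\delta\mathbb B$. Lemma 1 gives $\rho_\delta(S)\le\rho(S_1)$. ∎

## 4 Learning stability guarantees below the noise floor

We now show that the exponent $1/(n-1)$ is the right one. We first find statistics whose means do not depend on the noise. We then show that those of degree $O(M^{1/(n-1)})$ detect a single large mode among $M$.

### 4.1 Reducing the problem to harmonic power sums

We recall standard facts on spherical harmonics [17, Chapter 1]. Let $d_k$ be the dimension of the space of homogeneous harmonic polynomials of degree $k$ on $\mathbb R^n$, and let $D_J=\sum_{k=0}^Jd_k$. For $0\le t<1$ and $J\ge1$,
$$
\sum_{k\ge0}d_kt^k=\frac{1+t}{(1-t)^{n-1}},\qquad D_J=\binom{J+n-1}{n-1}+\binom{J+n-2}{n-1}\ge\frac{2J^{n-1}}{(n-1)!}. \tag{4}
$$

Let $P_k$ be the orthogonal polynomial of degree $k$ for the law of $Z$, normalized by $P_k(1)=1$. Then $|P_k|\le1$ on $[-1,1]$ and $\mathbb EP_k(Z)^2=1/d_k$.

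Let $Y_k:\mathbb R^n\to\mathbb R^{d_k}$ list an $L^2(\mu)$-orthonormal basis of the harmonic polynomials above, divided by $\sqrt{d_k}$. Its coordinates are orthogonal in $L^2(\mu)$ to all polynomials of degree less than $k$. For $\theta,x\in\mathbb S$,
$$
Y_k(\theta)^TY_k(x)=P_k(\theta^Tx),\qquad d_k\int P_k(\theta^Tx)\,Y_k(x)\,d\mu(x)=Y_k(\theta). \tag{5}
$$
In particular $\|Y_k(a)\|=\|a\|^k$ for all $a\in\mathbb R^n$.

**Lemma 2.** *For all $a\in\mathbb R^n$, $\omega\in\mathbb R$, $\Lambda>0$ and $k\ge0$,*
$$
d_k\Lambda^k\int P_k\Big(\frac{a^Tx+\omega}{\Lambda}\Big)Y_k(x)\,d\mu(x)=Y_k(a).
$$

*Proof.* The case $k=0$ is clear. Otherwise write $a=\|a\|\theta$ with $\theta\in\mathbb S$. As polynomials in $x$, the functions $\Lambda^kP_k((a^Tx+\omega)/\Lambda)$ and $\|a\|^kP_k(\theta^Tx)$ differ by terms of degree less than $k$. These terms do not contribute to the integral, and (5) concludes. ∎

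The next statement is a power sum inequality in the spirit of Turán [18]. Its proof uses the squared kernel behind the lower bound of Delsarte, Goethals and Seidel on the size of designs [19]. The link between designs and the harmonic moments of equal point charges appears in [20].

**Proposition 2.** *Let $(a_e)$ be a finite family in $\mathbb R^n$ with $\max_e\|a_e\|\ge1$, and set $m_k=\sum_eY_k(a_e)$. Then, for every $J\ge1$,*
$$
\sum_{k=0}^{2J}d_k\|m_k\|\ge D_J .
$$

*Proof.* The polynomial $F=D_J^{-1}\big(\sum_{k\le J}d_kP_k\big)^2$ is nonnegative, with $F(1)=D_J$ and $\mathbb EF(Z)=1$. Expand it as $F=\sum_{k\le2J}f_kd_kP_k$. Then $f_k=\mathbb E[F(Z)P_k(Z)]$, so $|f_k|\le1$.

Write a longest vector of the family as $R\theta$, with $R\ge1$ and $\theta\in\mathbb S$. The polynomial
$$
\Phi(a)=\sum_{k\le2J}f_kd_k\,Y_k(\theta)^TY_k(a)
$$
is harmonic, and equals $F(\theta^Ta)\ge0$ on $\mathbb S$. By the maximum principle it is nonnegative on $\mathbb B$. Consequently,
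$$
D_J=\Phi(\theta)\le\sum_e\Phi(a_e/R)=\sum_{k\le2J}f_kd_kR^{-k}\,Y_k(\theta)^Tm_k\le\sum_{k\le2J}d_k\|m_k\| .\qquad∎
$$

### 4.2 Problem formulation

Suppose that $H$ has $M$ edges. Let $E'$ be either the set of all its edges, or the set of its edges from a given node to a given node. In both cases an observation reveals whether $e\in E'$.

Fix $\xi\in\mathbb S$ and $b\in\mathbb R^n$. From each observation we compute
$$
z=\xi^Ty-b^Tx=a_e^Tx+\omega,\qquad\text{where } a_e=A_e^T\xi-b,\quad\omega=\xi^Tw\in[-W,W].
$$
Let $R=\max_{e\in E'}\|a_e\|$, with $R=0$ if $E'$ is empty.

**Problem 2.** Given $0\le r_0<r_1$, construct an *$(r_0,r_1)$-test of level $\beta$*. Such a test must accept with probability at least $1-\beta$ if $R\le r_0$, and reject with probability at least $1-\beta$ if $R\ge r_1$, whatever the noise law.

No upper bound on $R$ is assumed.

### 4.3 Results

**Proposition 3.** *An $(r_0,r_1)$-test of level $\beta$ exists with the following numbers of observations.*

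*(a) If $t=(r_0+W)/r_1$ is less than $1$, then $\lceil M\log(1/\beta)/\operatorname{cap}(t)\rceil$ observations suffice.*

*(b) In all cases, $C_nJ^{6n}T^{4J}\log(1/\beta)$ observations suffice, where*
$$
J=\Big\lceil\frac{n\,r_1}{r_1-r_0}\,M^{1/(n-1)}\Big\rceil,\qquad T=\max\Big\{1,\frac{r_0+W}{r_1}\Big\}.
$$

Part (a) relies on the symmetry $x\mapsto-x$, as does [7, Lemma 21].

*Proof.* When $R>0$, let $e_*\in E'$ attain $R$. Let $\varsigma\in\{-1,1\}$ be the sign of $\omega$, with $\varsigma=1$ if $\omega=0$.

For (a), reject if some observation has $e\in E'$ and $|z|>r_0+W$. This never happens if $R\le r_0$. If $R\ge r_1$, it happens whenever $e=e_*$ and $\varsigma a_e^Tx>tR$. That event has probability $\operatorname{cap}(t)/M$ for each observation, which proves (a).

For (b), divide $z,a_e,\omega,W,r_0,r_1$ by $r_1$, so that $r_1=1$. Let $m_k=\sum_{e\in E'}Y_k(a_e)$ and $Q=2M/(1-r_0)^{n-1}$.

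(i) *The exact power sums separate the two cases.* If $R\le r_0$, then $\|m_k\|\le Mr_0^k$, and (4) gives $\sum_{k\le2J}d_k\|m_k\|\le Q$. If $R\ge1$, Proposition 2 shows that this sum is at least $D_J$. Moreover $D_J\ge2Q$, by (4) and the inequality $n^{n-1}\ge2(n-1)!$.

(ii) *The test.* Set
$$
\Lambda=T\,\frac{J+1}J,\qquad\pi_0=\operatorname{cap}\Big(\frac J{J+1}\Big),\qquad N_1=\lceil64\Lambda^{4J}D_{2J}^4\rceil,\qquad N_2=\lceil16MN_1/\pi_0\rceil .
$$
Take $N_2$ observations. From the first $N_1$ of them, compute
$$
\widehat m_k=\frac{Md_k\Lambda^k}{N_1}\sum_{i=1}^{N_1}\mathbf 1_{e_i\in E'}\,P_k(z_i/\Lambda)\,Y_k(x_i),\qquad0\le k\le2J .
$$
Call an observation an *outlier* if $e\in E'$ and $|z|>T$. Reject if there is an outlier among the $N_2$ observations, or if $\sum_kd_k\|\widehat m_k\|\ge3Q/2$.

(iii) *The estimation error.* Call a value $\omega$ *good* if $R+|\omega|\le\Lambda$. Condition on $\omega_1,\dots,\omega_{N_1}$ and suppose that all of them are good. The pairs $(x_i,e_i)$ keep their original law, since they are independent of the noise.

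By Lemma 2, $\widehat m_k$ is then an average of independent vectors with mean $m_k$. Their norms are at most $Md_k\Lambda^k$, because $|z_i|\le\Lambda$ whenever $e_i\in E'$. The conditional expectation of $\sum_kd_k\|\widehat m_k-m_k\|$ is therefore at most
$$
\frac{M\Lambda^{2J}D_{2J}^2}{\sqrt{N_1}}\le\frac M8 .
$$
By Markov's inequality, this error is less than $M\le Q/2$ with conditional probability at least $7/8$.

(iv) *The case $R\le r_0$.* There are no outliers, and all noise values are good. By (i) and (iii), the test accepts with probability at least $7/8$.

(v) *The case $R\ge1$.* Let $p$ be the probability that $\omega$ is not good. If $p\le1/(8N_1)$, then (i) and (iii) show that the test rejects with probability at least $(7/8)^2>3/4$.

Suppose that $p>1/(8N_1)$. If $\omega$ is not good, $e=e_*$ and $\varsigma a_e^Tx\ge RT/\Lambda$, then
$$
|z|\ge\frac T\Lambda\,(R+|\omega|)>T .
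$$
Each observation is thus an outlier with probability at least $p\pi_0/M$. The test rejects with probability at least $1-\mathrm e^{-2}>3/4$.

(vi) *The number of observations.* We have $\Lambda^{4J}\le\mathrm e^4T^{4J}$, $D_{2J}\le C_nJ^{n-1}$, $M\le J^{n-1}$ and $\pi_0\ge c_n(J+1)^{-(n-1)/2}$. Hence $N_2\le C_nJ^{6n}T^{4J}$, after enlarging $C_n$. A majority vote over $O(\log(1/\beta))$ independent runs lowers the error probability from $1/4$ to $\beta$. ∎

We can now answer Problem 1.

**Theorem 3.** *Fix $n\ge2$, $l\ge1$, $r\in(0,1)$, $W>0$ and $\beta\in(0,1/2)$. For both hybrid and continuous observations, the following holds as $M\to\infty$.*

*(a) If $r+W<1$, then $N^*(M)=\Theta(M)$.*

*(b) If $r+W=1$, then $N^*(M)\le M^{O(1)}$.*

*(c) If $r+W>1$, then, with $c_{n,l}=b_n/(12n\,l^{1/(n-1)})$,*
$$
c_{n,l}\,\log\frac W{1-r}\ \le\ \liminf_{M\to\infty}\frac{\log N^*(M)}{M^{1/(n-1)}}\ \le\ \limsup_{M\to\infty}\frac{\log N^*(M)}{M^{1/(n-1)}}\ \le\ 4n\,\frac{\log(r+W)}{1-r}.
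$$

*Proof.* The lower bounds are Theorem 1. We construct a method for the upper bounds. It returns $\infty$ on systems of size greater than $M$. Smaller sizes cause no difficulty, since the size is known and the counts in Proposition 3 increase with it.

(i) Let $\eta\in(0,1-r)$, and let $\mathcal N$ be an $(\eta/2)$-net. For each $\xi\in\mathcal N$, run an $(r,1-\eta)$-test of level $\beta/|\mathcal N|$, with $b=0$ and $E'$ the set of all edges. All tests use the same data. If they all accept, return
$$
\overline\rho=\Big(\frac{1-\eta}{1-\eta/2}\Big)^{1/l}<1 .
$$
Otherwise return $\infty$.

(ii) Say that a test *errs* if it rejects when $R\le r_0$, or accepts when $R\ge r_1$. With probability at least $1-\beta$, no test errs. On this event, all tests accept if $S$ is $r$-contractive. On the same event, for any $S$, acceptance by all tests implies
$$
(1-\eta/2)\|A_e\|\le\max_{\xi\in\mathcal N}\|A_e^T\xi\|<1-\eta
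$$
for every edge of $H$. By (1), the method is sound.

(iii) For (a), fix $\eta<1-r-W$ and use Proposition 3(a). For (b) and (c), take $\eta=M^{-1/(n-1)}$ and use Proposition 3(b). Then
$$
J=\frac{nM^{1/(n-1)}}{1-r}+O(1),\qquad\log T=\log(r+W)+O(M^{-1/(n-1)}).
$$
The logarithm of the number of observations is therefore at most
$$
4n\,\frac{\log(r+W)}{1-r}\,M^{1/(n-1)}+O(\log M).\qquad∎
$$

**Remark 2.** Write $W=(1+\kappa)(1-r)$. The lower constant in (c) is $c_{n,l}\log(1+\kappa)$, and the upper constant is at most $4n\min\{\kappa,\ \log(1+\kappa)/(1-r)\}$. They agree up to a factor depending only on $n$ and $l$ whenever $\kappa\le1$ or $r\le1/2$. In particular, the coefficient of $M^{1/(n-1)}$ vanishes linearly at the threshold.

The same tests give guarantees for systems that do not contract the Euclidean norm.

**Theorem 4.** *Let $0<\varepsilon\le B$ and $W\le B$. Consider systems whose observed system $H$ has $q$ nodes and $M$ edges. There is a constant $C$, depending only on $n$ and $B/\varepsilon$, for which sound methods exist with the following guarantees.*

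*(a) $\overline\rho^{\,l}\le\rho_{W+\varepsilon}(H)$, using $CM\log(2q/\beta)$ observations.*

*(b) $\overline\rho^{\,l}\le\rho_\varepsilon(H)$, using $CM^{12}\exp\big(64n\frac W\varepsilon M^{1/(n-1)}\big)\log(2q/\beta)$ observations.*

*Each guarantee holds with probability at least $1-\beta$ whenever all matrices of $H$ have norm at most $B$. Soundness does not require this norm bound.*

*Proof.* Put $\delta=W$ in case (a) and $\delta=0$ in case (b). Let $\Gamma=2B^2/\varepsilon$ and $\eta=\varepsilon/(16B)$, and let $\mathcal N$ be an $\eta$-net.

(i) *The method.* Consider all pairs of nodes $(u,v)$, all $\xi,\theta\in\mathcal N$, and all multiples $r_0$ of $\varepsilon/8$ in $[0,\Gamma+2B]$. For each choice, run an $(r_0,r_1)$-test on the edges from $u$ to $v$, with
$$
b=-\Gamma\theta,\qquad r_1=r_0+\delta+\varepsilon/8 .
$$
There are at most $Cq^2$ tests. They share the data, and we divide the level $\beta$ equally among them. Let $\mathcal X_{uv}$ be the set of matrices $X$ such that $\|X^T\xi+\Gamma\theta\|\le r_1$ for every accepting test associated with $(u,v)$. Return $\overline\rho=\rho(\mathcal X)^{1/l}$.

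(ii) *The number of observations.* In case (a), the parameter $t=1-\varepsilon/(8r_1)$ of Proposition 3(a) is bounded away from $1$ in terms of $B/\varepsilon$. In case (b), we have $J\le16nM^{1/(n-1)}r_1/\varepsilon$ and $\log T\le W/r_1$. Since $6n/(n-1)\le12$, Proposition 3 gives the stated counts.

(iii) *Soundness.* With probability at least $1-\beta$ no test errs, and we work on this event from now on. Every accepting test has $R<r_1$. Hence $A_e\in\mathcal X_{uv}$ for each edge $e$ from $u$ to $v$, and $\rho(S)^l\le\rho(H)\le\rho(\mathcal X)$.

(iv) *Pairs without edges.* If no edge goes from $u$ to $v$, the tests with $r_0=0$ accept for both $\theta$ and $-\theta$. Their constraints are incompatible, since $\delta+\varepsilon/8<2B\le\Gamma$. Thus $\mathcal X_{uv}$ is empty.

(v) *Accuracy.* Assume the norm bound. Fix a pair $(u,v)$ joined by at least one edge, and let $h(\xi,\theta)=\max_e\xi^TA_e\theta$ over these edges. For $\xi,\theta\in\mathcal N$,
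$$
R\le\big(\Gamma^2+2\Gamma h(\xi,\theta)+B^2\big)^{1/2}\le\Gamma+h(\xi,\theta)+\varepsilon/4 .
$$
Some test has $r_0\in[R,R+\varepsilon/8]$, and it accepts. Every $X\in\mathcal X_{uv}$ then satisfies $\Gamma+\xi^TX\theta\le\|X^T\xi+\Gamma\theta\|\le r_1$, so
$$
\xi^TX\theta\le h(\xi,\theta)+\delta+\varepsilon/2\qquad\text{for all }\xi,\theta\in\mathcal N .
$$
This gives $(1-2\eta)\|X\|\le5B/2$, whence $\|X\|\le3B$. Passing from $\mathcal N$ to $\mathbb S$ costs at most $2\eta(3B+B)=\varepsilon/2$. Therefore $\xi^TXx\le h(\xi,x)+\delta+\varepsilon$ for all $\xi,x\in\mathbb S$. Equivalently,
$$
Xx\in\operatorname{conv}\{A_ex: e\text{ goes from }u\text{ to }v\}+(\delta+\varepsilon)\mathbb B\qquad\text{for all }x\in\mathbb S .
$$
Lemma 1 gives $\rho(\mathcal X)\le\rho_{\delta+\varepsilon}(H)$. ∎

Theorems 2 and 4 together describe a plateau. Fix any CSLS $S$ and any $\varepsilon\in(0,W)$, and take one-step hybrid observations of $S[k]$, whose size $M$ is proportional to $k$. With $O(M)$ observations one can guarantee a bound of at most $\rho_{W+\varepsilon}(S)$. With $\exp(o(M^{1/(n-1)}))$ observations, no sound method can guarantee a bound below $\rho_{W-\varepsilon}(S)$ for all admissible laws. With $\exp(O(M^{1/(n-1)}))$ observations one reaches $\rho_\varepsilon(S)$, which is close to the true CJSR when $\varepsilon$ is small.

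## 5 Application to the design of experiments

We consider two choices left to the experimenter: the length of the observations and the norm of the initial states.

The systems of Section 3 have many parallel edges. Long observations can create such edges from a small graph. Let $G_l$ be the directed cycle on $l$ nodes with every edge doubled, and with $2l$ distinct labels. Let $S_0$ be the planar system on $G_l$ whose modes are all zero.

**Proposition 4.** *Consider hybrid or continuous observations of length $l$. There is an admissible law under which every sound method satisfies*
$$
\mathbb P_{S_0}\big(\overline\rho<(W/12)^{1/l}\big)\le\beta+N\,2^{-2^l}.
$$

*Proof.* Set $\delta=W/12$ and $p=2^l$. Define $S_1$ on $G_l$ as follows. For $i\in[l]$, one edge leaving node $i$ carries $\delta^{1/l}I$, and the other carries $\delta^{1/l}$ times the rotation by $2\pi/2^i$. Then $\rho(S_1)=\delta^{1/l}$.

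Given $x$ and the starting node, the noise-free output of $S_1$ is uniform on the vertices of a regular $p$-gon inscribed in $\delta\mathbb S$. Polynomials of degree less than $p$ have the same mean on these vertices as on $\delta\mathbb S$.

Give $S_1$ the law $\nu_{p,11\delta}$. Give $S_0$ the convolution of this law with the uniform law on $\delta\mathbb S$. Both are admissible. For continuous $g$ with $|g|\le1$, inequality (3) shows that, on $\delta\mathbb S$, the function $\tilde g$ differs from its Taylor polynomial of degree $p-1$ at the origin by at most
$$
\frac{\delta^p}{p!}\Big(\frac{2p}{11\delta}\Big)^p\le\Big(\frac{2\mathrm e}{11}\Big)^p\le2^{-p}.
$$
As in Proposition 1, it follows that (2) holds with $\tau=2^{-p}$. ∎

Here the true CJSR is $0$, while $(W/12)^{1/l}$ tends to $1$ as $l$ grows. Going below this value requires $(1-2\beta)2^{2^l}$ observations of length $l$. By Theorem 4(b), $\exp(O(l))$ observations of length $1$ bring the bound for the same system below any fixed positive number.

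We turn to the initial states. In [6] they are restricted to the unit sphere on the grounds that the dynamics is homogeneous. With unknown noise, this restriction has a large cost. Halving an initial state halves the signal, and yet it removes the superpolynomial lower bound.

**Proposition 5.** *Fix $n,l,r,W,\beta$ as in Theorem 3. Suppose that the method may also request observations with initial state uniform on $\frac12\mathbb S$, under the same noise law. Then $M^{O(1)}$ observations suffice in Problem 1, even if $r+W>1$. The exponent depends only on $r$ and $W$.*

The proof is given in Appendix A.

## 6 Conclusions

In fixed dimension and for a fixed observation length, we determined how far the noise tolerance of the guarantees in [6] can be improved. Linearly many observations certify $r$-contractive systems when $W<1-r$. For any larger fixed noise bound $W>1-r$, the worst-case cost is $\exp(\Theta(M^{1/(n-1)}))$. The cause is that, on a single sphere of initial states, switching among the points of a design imitates additive noise.

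Several questions remain open. The two constants in Theorem 3(c) separate when $r\to1$ with $W$ fixed. We counted observations only, and make no claim on the cost of evaluating the bound of Theorem 4. Finally, our lower bounds concern one length at a time. When $W<1$, longer observations eventually bring a contractive system into the linear regime, at the price of a larger size $M$. We have not determined the best strategy when several lengths can be combined.

## Appendix A. Proof of Proposition 5

We use the method in the proof of Theorem 3, with $\eta=(1-r)/2$. It suffices to construct an $(r_0,r_1)$-test of any fixed level that uses $M^{O(1)}$ observations, for fixed $r_0<r_1$, with $b=0$ and $E'$ the set of all edges.

(i) Let $L=2(r_1+W)$. First run the $(r_0,L)$-test of Proposition 3(a), which uses $O(M)$ observations, and reject if it rejects. This settles the case $R\ge L$. In the remaining analysis we may assume $R\le L$, so that $|z|\le L+W$.

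(ii) The function $\psi(s)=\mathbb E\,\mathrm e^{sZ}$ is increasing on $[0,\infty)$. By Jensen's inequality and $Z\le1$,
$$
\psi(s/2)^2\le\psi(s)\le\mathrm e^{s/2}\psi(s/2).
$$
Fix $t>0$. For $\alpha\in\{1/2,1\}$, let $\Psi_\alpha$ be the mean of $\mathrm e^{tz}$ when the initial state is uniform on $\alpha\mathbb S$. By independence,
$$
\Psi_\alpha=\mathbb E[\mathrm e^{t\omega}]\cdot\frac1M\sum_e\psi(\alpha t\|a_e\|).
$$
The unknown noise factor cancels in the ratio $\Psi_1/\Psi_{1/2}$.

(iii) If $R\le r_0$, this ratio is at most $\mathrm e^{tr_0/2}$. If $R\ge r_1$, then, with $\bar r=(r_0+r_1)/2$,
$$
\frac{\Psi_1}{\Psi_{1/2}}\ge\frac{\psi(tR)}{M\psi(tR/2)}\ge\frac{\psi(tr_1)^{1/2}}M\ge\frac{\operatorname{cap}(\bar r/r_1)^{1/2}}M\,\mathrm e^{t\bar r/2}.
$$
The last expression equals $16\,\mathrm e^{tr_0/2}$ for the choice
$$
t=\frac4{r_1-r_0}\,\log\frac{16M}{\operatorname{cap}(\bar r/r_1)^{1/2}} .
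$$

(iv) The variable $\mathrm e^{tz}$ lies between $\mathrm e^{-t(L+W)}$ and $\mathrm e^{t(L+W)}$. By Chebyshev's inequality,
$$
O\big(\mathrm e^{4t(L+W)}\big)=O\big(M^{16(L+W)/(r_1-r_0)}\big)
$$
observations at each radius estimate both means with relative error at most $1/2$, at the required confidence. The ratio is then known within a factor $3$. We accept if its estimate is at most $4\,\mathrm e^{tr_0/2}$, which separates the two cases. ∎
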